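# How many chords of an isotropic random set can have nearly the same length?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider stationary isotropic random closed sets in $\mathbb R^d$ of positive volume fraction for which the unweighted chord length distribution is defined. We ask how large a proportion of the chords can have length between $x$ and $(1+\varepsilon)x$. No convexity or smoothness is assumed. For $d\ge3$ we prove that the supremum of this proportion has exact order $\sqrt\varepsilon$, with constants independent of $d$. In the plane the exponent is again $1/2$, but the order is strictly larger: the supremum lies between $c\sqrt{\varepsilon\log(1/\varepsilon)}$ and $\sqrt\varepsilon\exp(C\sqrt{\log(1/\varepsilon)})$. We deduce a universal modulus of continuity for the chord length distribution, and local Hölder continuity of the density of the linear contact distribution.

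*Mathematics Subject Classification:* 60D05 (Geometric probability and stochastic geometry).

*Keywords and Phrases:* chord length distribution, isotropy, concentration function, unit distances, Besicovitch set.

## 1 Introduction

Let a stationary random closed set $\Xi\subset\mathbb R^d$ be cut by a line. The line meets $\Xi$ in chords, and the law of the length of a typical chord is the (unweighted) chord length distribution, or CLD. It is a standard description of shape in stereology and in small-angle scattering (Gille, 2000).

Hansen and van Zwet (2001) estimate the length weighted CLD in a fixed direction, taking all distributions on the half line as their model. They also suggest checking isotropy by comparing estimates from different directions. This raises the question of what isotropy implies for a *single* direction. Parallel strips of equal width have chords of constant length in a given direction. Can an isotropic set imitate this? If not, how sharp a peak can its CLD have?

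The general regularity results we know of are qualitative. Sulanke (1961) showed that the CLD of a planar convex body is continuous. Van der Jagt et al. (2023) proved absolute continuity for planar strictly convex bodies and convex polygons. Hansen et al. (1999) proved absolute continuity of contact distributions of stationary random sets, but the distribution function of the chord length involves one more derivative. Realisability conditions for covariances were studied by Galerne and Lachièze-Rey (2015). We have found no result that prevents the CLDs of isotropic sets from approaching a point mass.

Let $\omega_d(\varepsilon)$ be the supremum of the proportion of chords with length in an interval $[x,(1+\varepsilon)x]$, over all stationary isotropic sets whose CLD is defined. Equal discs give a proportion of about $\sqrt{2\varepsilon}$, and equal balls in $\mathbb R^3$ give about $2\varepsilon$. Neither is of the extremal order. We show that $\omega_d(\varepsilon)$ has order $\sqrt\varepsilon$ for every $d\ge3$. In the plane we show that $\omega_2(\varepsilon)=\varepsilon^{1/2+o(1)}$, and that discs are beaten by a factor of order at least $\sqrt{\log(1/\varepsilon)}$. We do not determine the exact order in the plane.

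The problem is related to counting pairs of points at nearly unit distance. For sets satisfying a non-concentration condition this has been studied by Fourier methods, see Falconer (1985) and Oberlin and Oberlin (2015). Boundaries of random sets satisfy no such condition uniformly. We use instead the fact that chords on one line do not overlap. Our upper bound combines Falconer's Fourier estimate with a stopping rule for pairs of cubes. The comparison of successive scales is borrowed from the 'high-low' method of Guth et al. (2019).

Our lower bounds use obstacles which are seen from prescribed directions only. This idea goes back to Davies (1952), Talagrand (1980) and Falconer (1986). We need a version that does not increase the surface area, because additional surface produces additional chords.

Section 2 contains the definitions and the main theorem. The upper bounds are proved in section 3. In section 4 we prepare the obstacles, and in section 5 we use them to obtain the lower bound in all dimensions. Section 6 gives the planar example. Section 7 draws some consequences, in particular for the linear contact distribution.

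## 2 The chord length distribution of an isotropic set

Let $d\ge2$ and let $\Xi$ be a stationary isotropic random closed set with $p=P(0\in\Xi)>0$. A *chord* is a connected component of the intersection of $\Xi$ with a line. It is *proper* if its length is positive and finite. Let $L$ be the law on $[0,\infty]$ of the length of the chord through the origin in a fixed direction, given $0\in\Xi$. We call $\Xi$ *admissible* if
$$0<\frac1m:=\int\frac1t\,\mathrm dL(t)<\infty ,$$
where $1/0=\infty$. This is exactly what is needed to define the unweighted CLD
$$L_0(\mathrm dt)=\frac mt\,L(\mathrm dt),\qquad 0<t<\infty . \tag{2.1}$$
We write $L_0(x)$ for its distribution function, and put
$$\omega_d(\varepsilon)=\sup\bigl\{L_0([x,(1+\varepsilon)x]):\ x>0,\ \Xi\subset\mathbb R^d\text{ admissible}\bigr\}.$$
The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

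**Theorem 1.** *Let $0<\varepsilon\le1/2$. For every $d\ge3$,*
$$c\sqrt\varepsilon\le\omega_d(\varepsilon)\le C\sqrt\varepsilon . \tag{2.2}$$
*In the plane,*
$$c\sqrt{\varepsilon\log(1/\varepsilon)}\le\omega_2(\varepsilon)\le\sqrt\varepsilon\,\exp\bigl(C\sqrt{\log(1/\varepsilon)}\bigr). \tag{2.3}$$

A hyperplane section of an admissible set is admissible and has the same $L$. Hence $\omega_d$ is nonincreasing in $d$, and the upper bounds need only be proved for $d=2,3$.

We write lines as $\ell=z+\mathbb Ru$ with $z\in u^\perp$, and identify the directions $u$ and $-u$. The invariant measure on lines is $\lambda(\mathrm d\ell)=\mathrm dz\,\mathrm du$, where $\mathrm du$ is the uniform probability. Let $[B]$ be the set of lines hitting $B$. For a ball of radius $r$ we have $\lambda[B]=\kappa r^{d-1}$, where $\kappa$ is the volume of the unit ball in $\mathbb R^{d-1}$. Define random measures on $\mathbb R^d\times\mathbb R^d$ and on $\mathbb R^d$ by
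$$\Pi(A)=\int\#\{(x,y)\in A:\ [x,y]\text{ is a proper chord on }\ell\}\,\lambda(\mathrm d\ell),\qquad M(B)=\Pi(B\times\mathbb R^d).$$

**Lemma 1.** *Let $\Xi$ be admissible, and let $\Pi_1$ be the restriction of $\Pi$ to $\{|x-y|\ge1\}$. In 2 and 3 assume $d\le3$.*

1. *For a unit cube $Q$ and a Borel set $I$, $\ E\,\Pi\{x\in Q,\ |x-y|\in I\}=(2p/m)L_0(I)$.*
2. *Almost surely $\Pi_1\le C\,M\otimes M$.*
3. *For cubes $Q,Q'$ of side $h\le1$, $\ \Pi_1(Q\times Q')\le Ch^{2d-2}$.*

**Proof** On a fixed line the proper chords form a stationary process of intervals. By Campbell's formula, those of length in $\mathrm dt$ have intensity $p\,t^{-1}L(\mathrm dt)$. Each has two endpoints and $\int|\ell\cap Q|\,\mathrm d\lambda=1$. This proves 1.

We have $L(\{0\})=0$, and stationarity excludes chords which are half lines. So almost surely, for almost every $\ell$, the set $\Xi\cap\ell$ is either $\ell$ or, up to a null set, a locally finite union of proper chords. Their endpoints are exactly the jumps of $\mathbf 1_\Xi$ along $\ell$. By 1, the number of jumps in a bounded set is almost surely $\lambda$-integrable.

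We now use the slicing theory of functions of bounded variation (Ambrosio et al., 2000, section 3.11). The integrability just noted implies that $\Xi$ has locally finite perimeter. For such a set, the jumps along almost every line are its intersections with the reduced boundary $\Gamma$. Moreover, $\Gamma$ is covered by countably many $C^1$ hypersurfaces and an $\mathcal H^{d-1}$-null set, which almost every line misses. By Crofton's formula, $M$ is a constant multiple of $\mathcal H^{d-1}|_\Gamma$.

On a product of two hypersurfaces, the map sending $(x,y)$ to the line through $x$ and $y$ has Jacobian a constant times $|\cos\alpha\cos\alpha'|\,|x-y|^{1-d}$. Here $\alpha,\alpha'$ are the angles between the line and the two normals. The area formula now gives 2.

For 3, a line carries a bounded number of chords of length at least 1 with an endpoint in $Q$. The lines that contribute all hit $Q$, and their directions are within $Ch$ of one another. They therefore have measure at most $Ch^{d-1}h^{d-1}$. □

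A single body also defines an admissible set. Let $\Omega$ be a closed ball from whose interior finitely many small open balls have been removed. Place disjoint translates of $\Omega$ at the points of a lattice, and apply a uniform shift and a uniform rotation. The calculation in the proof of 1 shows that the result is admissible, with
$$L_0(I)=\frac{\int\#\{\text{proper chords of }\Omega\text{ on }\ell\text{ with length in }I\}\,\mathrm d\lambda}{\int\#\{\text{proper chords of }\Omega\text{ on }\ell\}\,\mathrm d\lambda}. \tag{2.4}$$
The same holds when $\Omega$ is a convex body.

## 3 Pairs of points at nearly unit distance

In this section $d=2$ or $3$, and $\|\mu\|$ is the total mass of a measure $\mu$. Let $\sigma$ be the uniform probability on the unit sphere, let $\gamma_h$ be the $N(0,h^2I)$ density, and put $K_h=\sigma*\gamma_h$. Then $K_1\le C$. Integrating over a spherical cap of radius $h\le1$ gives
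$$K_h(z)\ge c/h\qquad\text{if }\bigl||z|-1\bigr|\le5h. \tag{3.1}$$

**Lemma 2.** *Let $h\le h'\le1$. Suppose that finite measures $\mu$ and $\nu$ give mass at most $a$ and $b$, respectively, to each dyadic cube of side $h$. Then*
$$\Bigl|\iint(K_h-K_{h'})(x-y)\,\mathrm d\mu(x)\,\mathrm d\nu(y)\Bigr|\le C(h')^{(d-1)/2}h^{-d}\sqrt{ab\,\|\mu\|\,\|\nu\|}.$$

**Proof** We have the classical bound $|\hat\sigma(\xi)|\le C|\xi|^{-(d-1)/2}$. Also
$$0\le\hat\gamma_h-\hat\gamma_{h'}\le\hat\gamma_h\min(1,|h'\xi|^2)\le\hat\gamma_h\,|h'\xi|^{(d-1)/2}.$$
Hence $|\hat K_h-\hat K_{h'}|\le C(h')^{(d-1)/2}\hat\gamma_h$. The lemma follows from Fourier inversion and the Cauchy–Schwarz inequality, since
$$\int\hat\gamma_h|\hat\mu|^2\,\mathrm d\xi=(2\pi)^d\iint\gamma_h(x-y)\,\mathrm d\mu(x)\,\mathrm d\mu(y)\le Cah^{-d}\|\mu\|,$$
and similarly for $\nu$. □

Put $S_\varepsilon=\{(x,y):1\le|x-y|\le1+\varepsilon\}$.

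**Proposition 1.** *Let $\varepsilon=2^{-J}$ for an integer $J\ge1$, and let $q>0$. Let $\mu,\nu$ be probability measures, each carried by a dyadic unit cube. Let $\Phi$ be a measure on $S_\varepsilon$ such that*
$$\Phi\le\frac{q^2}{\varepsilon}\,\mu\otimes\nu\qquad\text{and}\qquad\Phi(Q\times Q')\le h^{2d-2} \tag{3.2}$$
*for all dyadic cubes $Q,Q'$ of equal side $h\le1$. Then $\|\Phi\|\le Cq$ if $d=3$, and $\|\Phi\|\le2^{C\sqrt J}q$ if $d=2$.*

**Proof** Since $\|\Phi\|\le1$, we may assume $q\le1$. We choose integers $0=j_0<\dots<j_n=J$ and a number $R$ as follows.

- If $d=2$, let $r=\lceil\sqrt J\rceil$, $j_k=\min(J,kr)$ and $R=2^r$.
- If $d=3$, let $j_k=\min(J,\lfloor5j_{k-1}/4\rfloor+1)$ and $R=2$.

Write $h_k=2^{-j_k}$ and $\beta=3d/2$. Let $Q_k(x)$ be the dyadic cube of side $h_k$ containing $x$. Let $a_k(x)$ be the smallest of the numbers $1,R^{-1},R^{-2},\dots$ which is at least $\max\{\mu(Q_k(x)),h_k^\beta\}$. Define $b_k(y)$ in the same way from $\nu$. We call $(a_1(x),\dots,a_k(x))$ the *type* of $x$ at level $k$, and similarly for $y$. Let $N_k$ be the larger of the two numbers of types which occur.

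We discard a pair as soon as its two cubes become too heavy. Let $G_0=\mathbb R^d\times\mathbb R^d$, and define
$$G_k=\{(x,y)\in G_{k-1}:\ a_k(x)b_k(y)\le Rh_k^\beta/q^2\},\qquad I_k=\iint_{G_k}K_{h_k}(x-y)\,\mathrm d\mu(x)\,\mathrm d\nu(y) .$$

We first bound $I_k$. The set $G_k$ is a disjoint union of at most $N_k^2$ products of type classes. For each product we apply Lemma 2 to the restrictions of $\mu$ and $\nu$ to its factors, with $ab\le Rh_k^\beta/q^2$. Since $G_k\subset G_{k-1}$ and $K_{h_{k-1}}\ge0$, we obtain
$$I_k\le I_{k-1}+Cq^{-1}\sqrt R\,N_k^2\,h_{k-1}^{(d-1)/2}h_k^{-d/4}.$$
As $I_0\le C$, it follows that for all $k$
$$I_k\le\frac{C\Lambda}q,\qquad\text{where }\Lambda=1+\sqrt R\sum_{i=1}^nN_i^2\,h_{i-1}^{(d-1)/2}h_i^{-d/4}. \tag{3.3}$$
By (3.1), (3.2) and $h_n=\varepsilon$, the pairs which are never discarded satisfy
$$\Phi(G_n)\le Cq^2I_n\le C\Lambda q. \tag{3.4}$$

Next, $G_{k-1}\setminus G_k$ is a union of products $Q\times Q'$ of dyadic cubes of side $h_k$. On such a product $a_kb_k>Rh_k^\beta$ and $a_k,b_k\le1$, so both factors exceed $Rh_k^\beta$. By their definition, $\mu(Q)>a_k/R$ and $\nu(Q')>b_k/R$. Thus
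$$\mu(Q)\nu(Q')>\frac{h_k^\beta}{Rq^2}.$$
If the product meets $S_\varepsilon$, all its points satisfy $||x-y|-1|\le\varepsilon+2\sqrt d\,h_k\le5h_{k-1}$. By (3.1) it then contributes at least $ch_k^\beta/(Rq^2h_{k-1})$ to $I_{k-1}$. By (3.3) there are at most $C\Lambda Rq\,h_{k-1}h_k^{-\beta}$ such products, and each has $\Phi$-measure at most $h_k^{2d-2}$. Together with (3.4) this gives
$$\|\Phi\|\le C\Lambda q\Bigl(1+R\sum_{k=1}^nh_{k-1}h_k^{d/2-2}\Bigr). \tag{3.5}$$

Let $d=2$. Then $n\le r$ and $h_{k-1}/h_k\le R$. A type has the form $(R^{-e_1},\dots,R^{-e_k})$ with integers $0\le e_1\le\dots\le e_k\le3r$. Hence $N_k\le\binom{3r+k}k\le R^4$ and $\Lambda\le1+rR^9$. So (3.5) is at most $Cr^2R^{11}q\le2^{C\sqrt J}q$.

Let $d=3$. Then $h_{k-1}\le2h_k^{4/5}$. The $j_k$ grow geometrically, except perhaps at the last step, so $k\le C\log(1+j_k)$. Therefore
$$N_k\le(1+5j_k)^k\le Ch_k^{-1/100}.$$
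The terms of the sums in (3.3) and (3.5) are at most $Ch_i^{3/100}$ and $2h_k^{3/10}$, respectively. Both sums are bounded by absolute constants. □

**Proof of the upper bounds in Theorem 1** By scaling and monotonicity we may take $x=1$ and $\varepsilon=2^{-J}$. Let $Q,Q'$ be dyadic unit cubes with $M(Q)M(Q')>0$, and let $\mu,\nu$ be the normalised restrictions of $M$ to them. By Lemma 1, the restriction of $\Pi/C$ to $S_\varepsilon\cap(Q\times Q')$ satisfies (3.2) with $q^2=\varepsilon M(Q)M(Q')$. Hence
$$\Pi\bigl(S_\varepsilon\cap(Q\times Q')\bigr)\le\Theta\sqrt\varepsilon\,\bigl(M(Q)+M(Q')\bigr),$$
where $\Theta=C$ for $d=3$ and $\Theta=2^{C\sqrt J}$ for $d=2$. If $M(Q)M(Q')=0$ the left side vanishes. For fixed $Q$, at most $5^d$ cubes $Q'$ contribute. We sum over them and take expectations. Part 1 of Lemma 1 then gives $L_0([1,1+\varepsilon])\le2\cdot5^d\,\Theta\sqrt\varepsilon$. □

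For a convex body in $\mathbb R^3$, with CLD (2.4), the stopping rule is unnecessary and the bound is smaller. Let $\Pi$ and $M$ refer to the single body. Then $M(Q)\le Ch^2$ for cubes of side $h$. Summing Lemma 2 over dyadic scales gives $\iint K_\varepsilon\,\mathrm dM\,\mathrm dM\le CJ\|M\|$, and hence
$$L_0([x,(1+\varepsilon)x])\le C\varepsilon\log(1/\varepsilon).$$
So convex bodies cannot attain (2.2).

## 4 Hiding a cloud from prescribed lines

Now $d\ge2$ is arbitrary. For integrable $f\ge0$ let $Xf(\ell)$ be the integral of $f$ along $\ell$, so that $\int Xf\,\mathrm d\lambda=\int f$. We think of $f$ as a cloud of very small holes, and of $Xf(\ell)$ as the mean number of holes hit by $\ell$. We shall rearrange the cloud so that prescribed lines mostly miss it, while the other lines see almost no change.

We use a familiar construction of Besicovitch sets by binary digits, see Sawyer (1987) and Keich (1999). Fix $n\ge1$, and put $\delta=4^{-n}$ and $\theta_j=\min(1,j/n)$. For $a\in[0,1)$ with binary digits $a_j$, and $s\in\mathbb R$, define
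$$\psi(a)=\sum_{j\ge1}\theta_ja_j2^{-j},\qquad\chi_s(a)=sa-\psi(a)=\sum_{j\ge1}(s-\theta_j)a_j2^{-j}.$$
The function $\psi$ has slope 1 on each dyadic interval of length $2^{-n}$. Let $T$ and $V$ be independent and uniform on $[0,1)$ and $[0,\delta]$. Let $D_s$ be the density of $\chi_s(T)+V$.

**Lemma 3.**

1. *For $0\le s\le1$, the $\delta$-neighbourhood of $\chi_s([0,1))$ has length at most $8/n$.*
2. *If a compact set $I$ has distance $\eta>0$ from $[0,1]$, then $\int_I\|D_s\|_2^2\,\mathrm ds\le(6+2|I|)/\eta$.*

**Proof** Choose $k\in\{0,\dots,n\}$ with $|s-k/n|\le1/n$. The first $k$ terms of $\chi_s$ have at most $2^k$ possible sums. The remainder is at most $\sum_{j>k}(j-k+1)2^{-j}/n=3\cdot2^{-k}/n$ in absolute value. So the neighbourhood has length at most $6/n+2^{n+1}\delta\le8/n$.

For 2, let $T'$ be an independent copy of $T$. Then
$$\|D_s\|_2^2\le\delta^{-1}P\bigl(|\chi_s(T)-\chi_s(T')|\le\delta\bigr). \tag{4.1}$$
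We split this event according to the first digit $j$ at which $T$ and $T'$ differ. If $j\ge n$, the difference in (4.1) is $(s-1)(T-T')$. These values of $j$ together contribute at most $2|I|/\eta$ to the integral.

Fix $j<n$. On the corresponding event, $t=|T-T'|$ has a sub-probability density at most $2^jt$ on $(0,2^{1-j})$. Moreover
$$|\psi(T)-\psi(T')-\theta_j(T-T')|\le2\cdot2^{-j}/n .$$
The $s$ for which the event in (4.1) occurs form an interval of length $2\delta/t$. Since $\delta\le 2^{-j}/n$, they lie within $3\cdot2^{-j}/(nt)$ of $\theta_j$. The interval can therefore meet $I$ only if $t\le t_j:=3\cdot2^{-j}/(n\eta)$. The contribution of $j$ is at most $\int_0^{t_j}(2/t)\,2^jt\,\mathrm dt=6/(n\eta)$. Summing over $j<n$ completes the proof. □

We also use Falconer's (1986) extension of Nikodym's theorem: *for $k\ge2$ there is a Lebesgue null set $N\subset\mathbb R^k$ such that every $x\in\mathbb R^k$ lies on a hyperplane contained in $N\cup\{x\}$.* For $k=1$ this is trivial.

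Let $U$ be a bounded open set. We call a function of lines *attainable in $U$ with mass $b$* if it is a limit in $\lambda$-measure of functions $Xg$, where each $g\ge0$ is bounded, has compact support in $U$, and satisfies $\int g\le b$. For given $U$ and $b$ this class is closed under convergence in measure. A sum of attainable functions is attainable with the sum of the masses.

**Lemma 4.** *Let $f\ge0$ be integrable and vanish outside $U$. For every Borel set $\mathcal A$ of lines, $\mathbf 1_{\mathcal A}Xf$ is attainable in $U$ with mass $\int f$.*

**Proof** *Step 1.* A *wedge* is a set of directions $W=\{u:|\xi(u)|\le|\xi'(u)|\}$, where $\xi,\xi'$ are linearly independent linear forms. Suppose first that $\mathcal A$ consists of the lines with direction outside $W$. The assertion is unaffected by an invertible linear map. So we may assume that $W$ is, up to a null set, given by $s:=u_1/u_2\in[0,1]$. By approximation in $L^1$ and homogeneity, we may assume that $f$ is a probability density with compact support in $U$.

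Let $\phi$ be the density of
$$Y=(V-\psi(T),\,-T,\,Y_3,\dots,Y_d),$$
where $Y_3,\dots,Y_d$ are further independent uniform variables on $[0,1]$. It is bounded, and its support lies in a ball not depending on $n$.

Write $X_u\phi$ for $X\phi$ on the lines of direction $u$. This is the density of the projection of $Y$ on $u^\perp$. Up to a linear change of coordinates depending only on $u$, the projection is
$$\bigl(\chi_s(T)+V,\ Y_3+Tu_3/u_2,\ \dots,\ Y_d+Tu_d/u_2\bigr).$$
The density of this vector at $z$ is at most $D_s(z_1)$, and its first marginal is $D_s$. With part 1 of Lemma 3 we get
$$\|X_u\phi\|_2^2\le C_u\|D_s\|_2^2,\qquad\text{and}\qquad|\{X_u\phi>0\}|\le C_u/n\quad\text{for }s\in[0,1]. \tag{4.2}$$
Here $C_u$ does not depend on $n$, and is bounded when $u_2$ stays away from zero.

Let $Z_1,\dots,Z_n$ be independent with density $f$. Define $\tau$ by $n\tau^{d-1}=\sqrt n$, and put
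$$g(x)=\frac1n\sum_{i=1}^n\tau^{-d}\phi\Bigl(\frac{x-Z_i}\tau\Bigr).$$
As $n\to\infty$ we have $\tau\to0$. So $g$ is eventually a probability density with compact support in $U$, and $Eg\to f$ in $L^1$. For $s\in[0,1]$, (4.2) gives $|\{X_ug>0\}|\le C_u/\sqrt n$. For other $s$, independence gives
$$E\|X_ug-X_uEg\|_2^2\le\frac{\|X_u\phi\|_2^2}{n\tau^{d-1}}\le\frac{C_u\|D_s\|_2^2}{\sqrt n}.$$
Under $\mathrm du$ the variable $s$ has a bounded (Cauchy) density. By part 2 of Lemma 3, the integral of the last bound over any compact set of directions with $u_2\ne0$ and $s\notin[0,1]$ tends to zero. Since $\lambda[U]<\infty$, we conclude that
$$E\int\min\bigl(1,|Xg-\mathbf 1_{\mathcal A}Xf|\bigr)\,\mathrm d\lambda\to0 .$$
Suitable realisations of $g$ prove the assertion.

*Step 2.* By Step 1 and closure, an attainable function stays attainable with the same mass when it is set to zero on a wedge of directions. The same is then true for a finite union of wedges.

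Let $\Delta$ be a compact set of directions. Apply Falconer's theorem in an affine chart of the projective space of directions, and add the hyperplane at infinity to $N$. Then $N$ is a null set of directions, and each $u$ lies on a great subsphere $\{\xi=0\}\subset N\cup\{u\}$.

Take an open set $O\supset\Delta\cup N$ of measure arbitrarily close to that of $\Delta$. For $u\in\Delta$ take $\xi$ as above and $\xi'$ with $\xi'(u)\ne0$. The wedge $\{|\xi|\le\eta|\xi'|\}$ is a neighbourhood of $u$, and by compactness of the subsphere it lies in $O$ for small $\eta$. Finitely many such wedges cover $\Delta$.

Thus every compact set of directions, and hence every Borel set, is a limit in measure of finite unions of wedges. This proves the lemma whenever membership of $\mathcal A$ depends on the direction only.

*Step 3.* In general, approximate the set $\{(x,u):x+\mathbb Ru\in\mathcal A\}$, with respect to $f(x)\,\mathrm dx\,\mathrm du$, by a finite union $\bigcup_iU_i\times\Delta_i$, where the $U_i$ form a Borel partition of $U$. By Step 2, $\sum_i\mathbf 1_{\Delta_i}(u)X(f\mathbf 1_{U_i})$ is attainable in $U$ with mass $\int f$. Its $L^1(\lambda)$ distance from $\mathbf 1_{\mathcal A}Xf$ is at most the error of the approximation. □

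## 5 Sets with many chords of nearly equal length

For $\ell=z+\mathbb Ru$ define
$$\rho_f(\ell)=\iint_{1<t'-t<1+\varepsilon}f(z+tu)\,f(z+t'u)\,\mathrm dt\,\mathrm dt' .$$
This is the mean number of pairs of holes on $\ell$ at the desired distance. In a dense cloud such a pair will hardly ever bound a chord, because other holes lie between them. Lemma 4 allows us to move those out of the way.

**Proposition 2.** *Let $f$ be measurable, satisfy $0\le f\le1/\varepsilon$, and vanish outside a closed ball $B$. Then*
$$\omega_d(\varepsilon)\ge\frac1{18}\,\frac{\int\min(1,\rho_f)\,\mathrm d\lambda}{\lambda[B]+\int f}. \tag{5.1}$$

**Proof** Enlarging $B$ by an arbitrarily small amount, we may assume that the support of $f$ lies in its interior.

First fix open balls $B_1,\dots,B_k\subset B$ of a small radius $r$, with centres $x_i$. They may overlap. Call a pair of them *suitable* for $\ell$ if $\ell$ hits both, and the projections of their centres on $\ell$ have distance in $(1+2r,1+\varepsilon-2r)$. Let $Z(\ell)$ be the number of suitable pairs. We claim that
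$$\tfrac13\,\lambda\{Z\ge1\}\le\omega_d(\varepsilon)\,\bigl(\lambda[B]+k\kappa r^{d-1}\bigr). \tag{5.2}$$

On each line with $Z\ge1$ select the first suitable pair in lexicographic order. Let $\mathcal A_i$ be the set of lines on which $B_i$ is selected. The function $\pi^{-1}(r^2-|x-x_i|^2)^{-1/2}$ on $B_i$ has integral 1 along every line hitting $B_i$, so its total integral is $\kappa r^{d-1}$. By Lemma 4 there are bounded $g_i\ge0$, with compact support in $B_i$ and $\int g_i\le\kappa r^{d-1}$, for which $Xg_i$ is arbitrarily close in measure to $\mathbf 1_{\mathcal A_i}$.

Take independent Poisson processes of open holes of radius $r'$, whose centres have intensities $g_i/(\kappa (r')^{d-1})$. For small $r'$ the holes of process $i$ lie in $B_i$. Let $\Omega$ be $B$ with all holes removed. The number of holes of process $i$ hit by $\ell$ is Poisson. Its mean is the average of $Xg_i$ over the parallel lines within distance $r'$ of $\ell$, which tends to $Xg_i$ in $L^1(\lambda)$ as $r'\to0$.

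Call a line with $Z\ge1$ *successful* if it hits holes of both its selected processes and no others. Then $\Omega$ has a chord on this line with length in $[1,1+\varepsilon]$. As a function on $\{Z\ge1\}$, the probability of success can be made arbitrarily close in measure to $(1-e^{-1})^2>1/3$. So for $I=[1,1+\varepsilon]$, the numerator of (2.4) can be given expectation at least $\frac13\lambda\{Z\ge1\}$.

A line hitting $B$ carries at most one more chord than the number of holes it hits. The denominator of (2.4) therefore has expectation at most $\lambda[B]+k\kappa r^{d-1}$. In every realisation the ratio is at most $\omega_d(\varepsilon)$. This proves (5.2).

Now let the centres $x_i$ form a Poisson process of intensity $f/(\kappa r^{d-1})$, so that $E(k\kappa r^{d-1})=\int f$. The centres of the balls hit by $\ell$ project to a Poisson process on $\ell$. Its intensity $f_r\le1/\varepsilon$ is the average of $f$ over discs of radius $r$ perpendicular to $\ell$. For each direction $f_r\to f$ in $L^1$ as $r\to0$. Hence $\rho_r:=EZ\to\rho_f$ in $L^1(\lambda)$.

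Let $w(t)$ be the mean number of suitable partners of a point at $t$. Then $w\le2$ and $\int f_rw=2\rho_r$. Therefore
$$EZ^2=\rho_r^2+\rho_r+\int f_rw^2\le\rho_r^2+5\rho_r ,$$
and by the Cauchy–Schwarz inequality
$$P(Z\ge1)\ge\frac{\rho_r}{\rho_r+5}\ge\frac{\min(1,\rho_r)}6 .$$
Taking expectations in (5.2) and letting $r\to0$ gives (5.1). □

**Proof of the lower bound in (2.2)** Let $B$ have diameter $5\sqrt{d-1}$, and take $f=\varepsilon^{-1/2}\mathbf 1_B$. Then $\rho_f(\ell)\ge1$ whenever $|\ell\cap B|\ge5/2$. Among the lines hitting $B$, the proportion with $|\ell\cap B|>t$ is
$$\Bigl(1-\frac{t^2}{25(d-1)}\Bigr)_+^{(d-1)/2}.$$
At $t=5/2$ this is at least $\sqrt{3/4}$, by Bernoulli's inequality. It is always at most $e^{-t^2/50}$, so the mean of $|\ell\cap B|$ is less than 7. Thus $\int f\le7\varepsilon^{-1/2}\lambda[B]$, and (5.1) gives
$$\omega_d(\varepsilon)\ge\sqrt\varepsilon/170\qquad\text{for all }d\ge2.\qquad\square \tag{5.3}$$

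## 6 Example: a Besicovitch set in the plane

In the plane we can improve on the uniform cloud. We place one cloud along the graph of a rough function. The function is chosen so that arcs of unit circles centred on its graph overlap heavily. A second cloud on the union of these arcs then needs little mass.

**Proof of the lower bound in (2.3)** By (5.3) we may assume that $\varepsilon$ is small. Let $n$ be the largest integer for which $\delta=4^{-n}\ge\varepsilon^{1/10}$. Then $n$ is of order $\log(1/\varepsilon)$. Introduce the coordinates
$$x(a,z)=\bigl(\delta a,\ \delta^2(z+a^2/2)\bigr),\qquad y(s,z')=\bigl(\delta s,\ 1+\delta^2(z'-s^2/2)\bigr).$$
Both maps have Jacobian $\delta^3$. For bounded values of the parameters,
$$|x(a,z)-y(s,z')|=1+\delta^2(z'-z-as)+O(\delta^4). \tag{6.1}$$
With $\psi$ and $\chi_s$ as in section 4, put
$$\begin{aligned}
A_1&=\{x(a,z):\ 0\le a<1,\ |z+\psi(a)|\le\delta/2\},\\
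A_2&=\{y(s,z'):\ 0\le s\le1,\ \operatorname{dist}(z',\chi_s([0,1)))\le\delta\}.
\end{aligned}$$
These sets are disjoint. We have $|A_1|=\delta^4$, and $|A_2|\le8\delta^3/n$ by Lemma 3. Take
$$f=\frac1{\delta^2\sqrt{n\varepsilon}}\,\mathbf 1_{A_1}+\frac{\sqrt n}{\delta\sqrt\varepsilon}\,\mathbf 1_{A_2},$$
and let $B$ be the disc of radius 2 about the origin. For small $\varepsilon$ we have $f\le1/\varepsilon$ and
$$\lambda[B]+\int f\le\frac{10\,\delta^2}{\sqrt{n\varepsilon}}. \tag{6.2}$$

Consider the lines through $(\delta a_0,0)$ and $(\delta s_0,1)$, where $s_0\in[1/3,2/3]$ and $a_0$ lies in the middle half of a dyadic subinterval of $[0,1)$ of length $2^{-n}$. They have $\lambda$-measure at least $c\delta^2$.

On such a line, consider the points $x(a,z)$ at heights
$$\delta^2\bigl(a_0^2/2-\psi(a_0)+v\bigr),\qquad|v|\le\delta/4 .$$
They satisfy $a=a_0+O(\delta^2)$. So $a$ lies in the same dyadic interval as $a_0$, and $z+\psi(a)=v+O(\delta^2)$. These points therefore form a segment in $A_1$ of length at least $\delta^3/2$.

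Move any point of this segment upwards along the line through a distance between 1 and $1+\varepsilon$. We reach a point $y(s,z')$ with $s=s_0+O(\delta^2)\in[0,1]$ and $z'$ bounded. By (6.1) and $\varepsilon\le\delta^{10}$ we have $z'=z+as+O(\delta^2)$. Hence $|z'-\chi_s(a)|\le\delta$, and the point lies in $A_2$.

On all these lines we thus have
$$\rho_f\ge\frac{\delta^3}2\cdot\varepsilon\cdot\frac1{\delta^3\varepsilon}=\frac12 .$$
Now (5.1) and (6.2) give $\omega_2(\varepsilon)\ge c\sqrt{n\varepsilon}$. This completes the proof of Theorem 1. □

The gap in (2.3) remains open. The factor $\exp(C\sqrt{\log(1/\varepsilon)})$ arises in Proposition 1 from balancing the number of types against the ratio of successive scales. We do not know whether it can be replaced by a power of the logarithm.

## 7 The linear contact distribution and other consequences

Let $H(x)$ be the probability, given $0\in\Xi$, that a segment of length $x$ from the origin in a fixed direction leaves $\Xi$. This is the linear contact distribution of the complement of $\Xi$. The origin is uniformly placed on its chord when that chord is proper, so (2.1) gives the well-known relation
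$$H(x)=\int\min(1,x/t)\,\mathrm dL(t)=\frac1m\int_0^x(1-L_0(t))\,\mathrm dt . \tag{7.1}$$
Hansen and van Zwet (2001) point out that $H$ is therefore concave, and that estimators can exploit this. Under isotropy more is true.

**Corollary 1.** *Let $\Xi\subset\mathbb R^d$ be admissible. Let $\alpha=1/2$ if $d\ge3$, and $0<\alpha<1/2$ if $d=2$.*

1. *$H$ is continuously differentiable on $(0,\infty)$, and for all $x,y>0$*
$$m\,|H'(x)-H'(y)|=|L_0(x)-L_0(y)|\le C_\alpha|\log(x/y)|^\alpha ,$$
*where $C_\alpha$ depends on $\alpha$ only. No such uniform bound holds with $\alpha>1/2$, or with $\alpha=1/2$ in the plane.*
2. *The coefficient of variation of $L_0$ is at least a positive absolute constant.*

**Proof** The first statement follows from Theorem 1 and (7.1). For the second, $L_0$ has no atoms, so its coefficient of variation $v$ is positive. Suppose $v\le1/10$. By Chebyshev's inequality, mass at least $3/4$ lies between $1-2v$ and $1+2v$ times the mean. Hence $\omega_2(5v)\ge\omega_d(5v)\ge3/4$, and (2.3) bounds $v$ from below. □

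So the CLD in one direction can by itself be incompatible with isotropy. A planar section of an admissible set in $\mathbb R^3$ must obey the stronger bound (2.2), which for small $\varepsilon$ the sets of section 6 violate.

Theorem 1 also measures the effect of limited resolution. Suppose that every chord is recorded, with its length correct up to a factor $1+\varepsilon$ either way. The distribution function of the recorded lengths then lies between $L_0(x/(1+\varepsilon))$ and $L_0((1+\varepsilon)x)$, and both extremes can occur. The worst possible uniform error over admissible sets is therefore exactly $\omega_d(\varepsilon)$. For isotropic materials in space it has order $\sqrt\varepsilon$, whereas for parallel strips it equals 1.
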